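\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\es}{\varepsilon_{\mathrm{sym}}}
\newcommand{\ed}{\varepsilon_{\mathrm{dim}}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\conv}{\operatorname{conv}}

\title[Optimal Lipschitz-Free Rates]{Optimal Lipschitz-Free Rates for Strongly Convex Minimization on Sets of Bounded Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study relatively strongly convex minimization when the Lipschitz condition is replaced by an arbitrary concave modulus of continuity on the feasible set. Over sets of given Minkowski asymmetry, we determine the dimension-free minimax error after $N$ first-order queries, up to an absolute constant. The upper bound holds in every prox setup and is attained by mirror descent on a contracted copy of the set. The lower bound is Euclidean and applies to all randomized methods that query feasible points. For $\nu$-H\"older functions on centrally symmetric sets, the optimal dimension-free rate is $N^{-\nu/(4-3\nu)}$. In every dimension $n$ exceeding a constant multiple of $N$, we also find the deterministic minimax error within a factor $\mathcal{O}(\ln(n/N))$. Finally, for every non-Lipschitz modulus, an arbitrarily small relative error can prevent convergence of all methods that see only subgradients.
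\end{abstract}

\maketitle

\section{Introduction}

On a $\mu$-strongly convex function with subgradients bounded by $M$, the subgradient method has error $\mathcal{O}(M^2/(\mu N))$ after $N$ steps \cite{LSB}. In high dimension this order cannot be improved \cite{NY}. Mirror descent \cite{BT,NY} carries such upper bounds over to other geometries.

Functions such as $-\sqrt{x}$ and $x\ln x$ on $[0,1]$ are continuous but not Lipschitz, and they have motivated a series of \emph{Lipschitz-free} analyses \cite{AS,XZZ,YA}. For relatively $\mu$-strongly convex $f$ on a compact convex set $Q$, Alkousa and Stonyakin \cite{AS} proved that mirror descent satisfies
\begin{equation}\label{eq:AS}
 f(\widehat x)-f(x_*)\le \frac{2}{\mu N(N+1)}\sum_{k=1}^N\frac{k\,\|\nabla f(x_k)\|_*^2}{k+1}.
\end{equation}
They also gave versions for inexact subgradients. The estimate \eqref{eq:AS} contains neither a Lipschitz constant nor the dimension. However, it is a posteriori, since the subgradients along the trajectory may be arbitrarily large. This leaves open what can be guaranteed in advance, by mirror descent or by any other method, when $f$ is only H\"older or uniformly continuous on $Q$.

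The known a priori bounds use further structure. Shor's argument, as developed by Grimmer \cite{Grimmer}, converts a growth bound around $x_*$ into a rate. It applies that bound at a point which may lie outside $Q$, and our results show that a bound on $Q$ alone is not enough. The radial method \cite{Renegar} depends on the radius of an inscribed ball. Relative continuity \cite{Lu} requires a prox-function adapted to the subgradients. Nesterov's barrier subgradient method \cite{NesterovBarrier} depends on a barrier parameter, which can be as large as the dimension. The gliding method \cite{ZZX} is another recent way to keep the iterates in the interior. We are not aware of matching lower bounds in the literature for the question above.

We show that the dimension-free answer is governed by the Minkowski asymmetry $\kappa$ of $Q$, which equals $1$ for centrally symmetric sets. Our theorems cover every concave modulus. Here we state them for $|f(x)-f(y)|\le H\|x-y\|^\nu$ with $0<\nu\le1$. Put $W=(H^2/\mu^\nu)^{1/(2-\nu)}$; every feasible point has error at most $2W$.
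\begin{enumerate}
\item Over all dimensions and all sets of asymmetry at most $\kappa$, the minimax error is, up to absolute constants,
\begin{equation}\label{eq:intro}
 W\min\Big\{1,\ \big(\kappa^{2(1-\nu)}N^{-\nu}\big)^{\frac1{4-3\nu}}\Big\}.
\end{equation}
It is attained by the method of \cite{AS} run on a contracted copy of $Q$, and randomization does not help (Theorems~\ref{th:md} and~\ref{th:free}). For $\nu=1/2$ and symmetric sets the optimal rate is $N^{-1/5}$.
\item In a given dimension $n\ge 2\cdot10^6N$, the deterministic minimax error is the smaller of \eqref{eq:intro} and $Wn^{2(1-\nu)/(2-\nu)}/N$, within a factor $\mathcal{O}(\ln(n/N))$ (Theorems~\ref{th:barrier} and~\ref{th:dim}).
\item An absolute subgradient error $\Delta$ adds $\mathcal{O}(\Delta^2/\mu)$ to \eqref{eq:intro}. For $\nu<1$, any positive relative error forces worst-case error of order $W$ on methods that see only subgradients (Theorem~\ref{th:inexact}).
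\end{enumerate}
The upper bounds hold for every norm and prox-function. The lower bounds are Euclidean, are worst-case over $Q$, and concern methods that query points of $Q$.

The main new ingredient is a polytope on which the steep max-of-coordinates function of Nemirovsky and Yudin \cite{NY} conceals a well-conditioned linear function. The maximum of the two is uniformly close to the linear function, yet the oracle only shows the steep part. To keep the dimension small we collect symbols along an expander, as in \cite{ABNNR}, and use the rounding argument of Beck and Fiala \cite{BF}. A related effect of asymmetry appears in the approximation of convex bodies by polytopes \cite{HR}. The upper bounds combine known devices: contracting the feasible set \cite{FKM}, trading a H\"older condition for an additive error \cite{NesterovUniversal}, and regularizing by a barrier \cite{NesterovBarrier}.

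Section~\ref{sec:fund} fixes the setting and defines the two rates. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Inexact subgradients are treated in Section~\ref{sec:inexact}, and Section~\ref{sec:ex} evaluates the rates for particular moduli.

\section{Fundamentals}\label{sec:fund}

Let $Q$ be a compact convex subset of an $n$-dimensional normed space, with relative interior $\ri Q$. We write $[m]=\{1,\dots,m\}$. A prox-function $\psi$ is continuous and $1$-strongly convex on $Q$, and differentiable on $\ri Q$. Its Bregman divergence satisfies
\[
 V_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ge\tfrac12\|y-x\|^2 .
\]
The \emph{Euclidean setup} is $\mathbb{R}^n$ with $\|\cdot\|_2$ and $\psi=\frac12\|\cdot\|_2^2$.

We call $f:Q\to\mathbb{R}$ relatively $\mu$-strongly convex if $f-\mu\psi$ is convex. Then every $x\in\ri Q$ has a subgradient $\nabla f(x)$, and each such subgradient satisfies
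\begin{equation}\label{eq:rsc}
 f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu V_\psi(y,x)\qquad\forall y\in Q.
\end{equation}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $\omega(t)/t$ is positive and non-increasing. The modulus is \emph{non-Lipschitz} if this ratio is unbounded. We consider the problem
\[
 \min_{x\in Q}f(x),\qquad f\in\mathcal F(Q),
\]
where $\mathcal F(Q)$ consists of the relatively $\mu$-strongly convex functions with
\[
 |f(x)-f(y)|\le\omega(\|x-y\|)\qquad\forall x,y\in Q.
\]
The minimizer is denoted by $x_*$, and the \emph{error} of $x$ is $f(x)-f(x_*)$.

Define $\rho>0$ and $W$ by
\[
 W=\omega(\rho)=\mu\rho^2 .
\]
For $x\in Q$ and $r=\|x-x_*\|$ we have $\frac\mu2r^2\le f(x)-f(x_*)\le\omega(r)$. Since $\omega(r)\le\mu\rho r$ for $r\ge\rho$, this forces $r\le2\rho$. Hence
\begin{equation}\label{eq:trivial}
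 f(x)-f(x_*)\le2W\qquad\forall x\in Q.
\end{equation}

\noindent\textbf{Asymmetry.}
For $\kappa\ge1$, the set $Q$ has \emph{asymmetry at most $\kappa$} if there is a center $c\in Q$ such that
\begin{equation}\label{eq:asym}
 c-\kappa^{-1}(y-c)\in Q\qquad\forall y\in Q.
\end{equation}
Such a center lies in $\ri Q$. Centrally symmetric sets admit $\kappa=1$, and every $Q$ admits $\kappa=n$; see \cite{BelloniFreund}.

\medskip
\noindent\textbf{Methods.}
An \emph{$N$-query method} knows $Q$, $\psi$, $\mu$ and $\omega$. It adaptively chooses $x_1,\dots,x_N\in Q$, receives $f(x_k)$ and a subgradient at each of them, and outputs $x_{N+1}\in Q$. The rule that selects the subgradient is part of the instance and is fixed before the run. The computations of the method are unrestricted.

\medskip
\noindent\textbf{The two rates.}
For $\varepsilon,\theta>0$, consider the inequality
\begin{equation}\label{eq:star}
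 \omega\Big(\theta\sqrt{\varepsilon/(\mu N)}\Big)\ge\theta\varepsilon,
\end{equation}
and put
\begin{equation}\label{eq:Md}
 M=\sqrt{\mu N\varepsilon},\qquad\delta=\theta\varepsilon .
\end{equation}
Inequality \eqref{eq:star} says that $\omega(t)/t\ge M$ at $t=\delta/M$. It therefore remains true when $\varepsilon$ or $\theta$ is decreased. We define $\es$ and $\ed$ as the values of $\varepsilon$ that give equality in \eqref{eq:star} when
\[
 \theta=\frac{\varepsilon}{\kappa W}\quad(\text{for }\es),\qquad\qquad\theta=\frac Nn\quad(\text{for }\ed).
\]
Both exist and are unique. Indeed, in each case $\omega(t)/t$ is positive, continuous and non-increasing in $\varepsilon$, while $M$ increases from $0$ to $\infty$.

By monotonicity of $\omega(t)$ and of $\omega(t)/t$, for all $t\ge0$ we have
\begin{align}
 \omega(t)&\ge\min\{Mt,\delta\}&&\text{if \eqref{eq:star} holds},\label{eq:below}\\
 \omega(t)&\le Mt+\delta&&\text{if \eqref{eq:star} is an equality}.\label{eq:above}
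\end{align}

\section{Lipschitz-free mirror descent methods with a priori estimates}\label{sec:upper}

In view of \eqref{eq:above}, we work with the condition
\begin{equation}\label{eq:coarse}
 |f(x)-f(y)|\le M\|x-y\|+\delta\qquad\forall x,y\in Q.
\end{equation}
It gives no bound on the norms of subgradients. Both methods of this section return the average used in \eqref{eq:AS}, namely $\widehat x=\frac2{N(N+1)}\sum_{k=1}^Nkx_k$. The first is the method of \cite{AS} on the set
\[
 Q_\sigma=c+(1-\sigma)(Q-c)\subset\ri Q,\qquad0<\sigma\le1.
\]

\begin{algorithm}[!ht]
\caption{Mirror descent on a contracted set.}\label{alg:md}
\begin{algorithmic}[1]
\REQUIRE $\sigma\in(0,1]$, steps $\gamma_k$, the center $x_1=c$ from \eqref{eq:asym}.
\FOR{$k=1,\dots,N$}
\STATE Obtain $g_k=\nabla f(x_k)$.
\STATE $x_{k+1}=\arg\min_{x\in Q_\sigma}\{\gamma_k\langle g_k,x\rangle+V_\psi(x,x_k)\}$.
\ENDFOR
\end{algorithmic}
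\end{algorithm}

\begin{theorem}\label{th:md}
Let $Q$ have asymmetry at most $\kappa$, and let $f\in\mathcal F(Q)$ satisfy \eqref{eq:coarse}. Then Algorithm~\ref{alg:md} with $\gamma_k=\frac2{\mu(k+1)}$ gives
\begin{equation}\label{eq:md}
 f(\widehat x)-f(x_*)\le\frac{2M^2}{\mu(N+1)}+\frac{(\kappa+1)\delta}{\sigma}+2\sigma W.
\end{equation}
In particular, with $\sigma=\min\{1,\es/W\}$, the error is at most $6\min\{W,\es\}$ for every $f\in\mathcal F(Q)$.
\end{theorem}

\begin{proof}
Translate so that $c=0$, and put $\tau=\sigma/(\kappa+1)$. Write $x_k=(1-\sigma)x'$ with $x'\in Q$. Then
\[
 x_k+\tau(x_k-x_{k+1})=(1+\tau)(1-\sigma)\,x'+\tau\kappa\,(-x_{k+1}/\kappa).
\]
The two coefficients are non-negative, and their sum is at most $1+\tau-\sigma+\tau\kappa=1$. Since $0\in Q$, this point lies in $Q$. The subgradient inequality at this point and \eqref{eq:coarse} give
\begin{equation}\label{eq:reflect}
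 \langle g_k,x_k-x_{k+1}\rangle\le M\|x_k-x_{k+1}\|+\delta/\tau .
\end{equation}

Let $y=(1-\sigma)x_*\in Q_\sigma$. The optimality condition for $x_{k+1}$ yields
\begin{align*}
 \gamma_k\langle g_k,x_{k+1}-y\rangle&\le\langle\nabla\psi(x_{k+1})-\nabla\psi(x_k),y-x_{k+1}\rangle\\
 &=V_\psi(y,x_k)-V_\psi(y,x_{k+1})-V_\psi(x_{k+1},x_k).
\end{align*}
Divide by $\gamma_k$, add \eqref{eq:reflect}, and use $Mr-r^2/(2\gamma_k)\le\gamma_kM^2/2$. Together with \eqref{eq:rsc}, this gives
\[
 f(x_k)-f(y)\le\frac{\gamma_kM^2}2+\frac\delta\tau+\Big(\frac1{\gamma_k}-\mu\Big)V_\psi(y,x_k)-\frac1{\gamma_k}V_\psi(y,x_{k+1}).
\]
After multiplication by $k$, the last two terms become
\[
 \tfrac\mu2\big(k(k-1)V_\psi(y,x_k)-k(k+1)V_\psi(y,x_{k+1})\big),
\]
and their sum over $k$ is non-positive. Also $k\gamma_k/2\le1/\mu$. Summation and Jensen's inequality give
\[
 f(\widehat x)-f(y)\le\frac{2M^2}{\mu(N+1)}+\frac\delta\tau .
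\]
By convexity and \eqref{eq:trivial}, $f(y)-f(x_*)\le2\sigma W$. This proves \eqref{eq:md}.

If $\es<W$, then \eqref{eq:above} allows $M^2=\mu N\es$ and $\delta=\es^2/(\kappa W)$. Each term of \eqref{eq:md} is then at most $2\es$. If $\es\ge W$, use \eqref{eq:trivial}.
\end{proof}

The second method uses the dimension in place of the asymmetry. Passing to the affine hull, we may assume that $Q$ has interior points. By \cite{LeeYue}, $Q$ has a self-concordant barrier $\Phi$ with parameter at most $n$. Put $\|u\|_x^2=\langle\nabla^2\Phi(x)u,u\rangle$. We use three standard facts \cite[Chapter~5]{NesterovBook}, valid for interior points $x,y$ and any $z\in Q$:
\begin{gather}
 \|u\|_x\le1\ \Longrightarrow\ x+u\in Q,\label{eq:B1}\\
 V_\Phi(y,x)\ge\|y-x\|_x-\ln(1+\|y-x\|_x),\label{eq:B2}\\
 \Phi\big(\tfrac14x+\tfrac34z\big)\le\Phi(x)+n\ln4.\label{eq:B3}
\end{gather}

\begin{algorithm}[!ht]
\caption{Mirror descent with a barrier, in dual averaging form.}\label{alg:bar}
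\begin{algorithmic}[1]
\REQUIRE $\delta>0$, weights $\lambda_k=k(k+1)$.
\FOR{$k=1,\dots,N$}
\STATE Let $x_k$ minimize $G_k(x)=\sum_{j<k}\lambda_jr_j(x)+2\delta\lambda_k\Phi(x)$.
\STATE Obtain $g_k=\nabla f(x_k)$ and set $r_k(x)=\langle g_k,x-x_k\rangle+\mu V_\psi(x,x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:barrier}
Let $N\le n$, and let $f\in\mathcal F(Q)$ satisfy \eqref{eq:coarse}. Then Algorithm~\ref{alg:bar} gives
\[
 f(\widehat x)-f(x_*)\le\frac{6M^2/\mu+27n\delta}{N+1}.
\]
In particular, with $\delta=N\ed/n$, the error is at most $33\ed$ for every $f\in\mathcal F(Q)$.
\end{theorem}

\begin{proof}
Let $x\ne x_k$ be an interior point and $t=\|x-x_k\|_{x_k}$. By \eqref{eq:B1}, the point $x_k-(x-x_k)/t$ lies in $Q$. Note that $2\ln(1+t)-t\le\frac12$. So \eqref{eq:coarse} and \eqref{eq:B2} give
\[
 \langle g_k,x_k-x\rangle\le M\|x-x_k\|+\delta t\le M\|x-x_k\|+2\delta V_\Phi(x,x_k)+\delta/2 .
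\]
Put $\Lambda_k=\sum_{j\le k}\lambda_j=k(k+1)(k+2)/3$. The function $G_k$ is the sum of an affine function and $\mu\Lambda_{k-1}\psi+2\delta\lambda_k\Phi$, and $\nabla G_k(x_k)=0$. Thus
\[
 G_k(x)=G_k(x_k)+\mu\Lambda_{k-1}V_\psi(x,x_k)+2\delta\lambda_kV_\Phi(x,x_k).
\]
Combining the last two displays and using $\lambda_k^2/\Lambda_k\le3k$, we obtain for every interior $x$
\begin{align*}
 G_k(x)+\lambda_kr_k(x)&\ge G_k(x_k)+\frac{\mu\Lambda_k}2\|x-x_k\|^2-\lambda_kM\|x-x_k\|-\frac{\lambda_k\delta}2\\
 &\ge G_k(x_k)-\zeta_k,\qquad\text{where }\zeta_k=\frac{3kM^2}{2\mu}+\frac{\lambda_k\delta}2 .
\end{align*}
We have $G_1=4\delta\Phi$ and $G_{k+1}=G_k+\lambda_kr_k+4\delta(k+1)\Phi$. Apply the last inequality at $x_{k+1}$ for $k<N$, and at an arbitrary interior $x$ for $k=N$. By convexity of $\Phi$,
\begin{align*}
 \sum_{k=1}^N\lambda_kr_k(x)+2\delta\lambda_N\Phi(x)&\ge4\delta\sum_{k=1}^Nk\Phi(x_k)-\sum_{k=1}^N\zeta_k\\
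 &\ge2\delta\lambda_N\Phi(\widehat x)-\sum_{k=1}^N\zeta_k .
\end{align*}

Write $e_k=f(x_k)-f(x_*)$ and $E_N=\sum_{k\le N}ke_k$. Choose $x=\frac14\widehat x+\frac34x_*$. By \eqref{eq:rsc} and convexity,
\[
 r_k(x)\le f(x)-f(x_k)\le\frac{E_N}{2\lambda_N}-e_k .
\]
Moreover, $\sum_{k\le N}\zeta_k=\lambda_N\big(\frac{3M^2}{4\mu}+\frac{N+2}6\delta\big)$ and $\frac{N+2}6\le\frac n2$. With \eqref{eq:B3} we conclude that
\[
 \sum_{k=1}^N\lambda_ke_k\le\frac{N+2}6E_N+\lambda_NC,\qquad C=\frac{3M^2}{4\mu}+\frac{10}3n\delta .
\]
The left side equals $(N+1)E_N-\sum_{k<N}E_k$, and $\frac{N+2}6\le\frac{N+1}4$. Therefore
\[
 \tfrac34(N+1)E_N\le\sum_{k<N}E_k+N(N+1)C .
\]
For fixed $M$ and $\delta$ this holds at every horizon $N\le n$, so induction gives $E_N\le4NC$. Finally, $f(\widehat x)-f(x_*)\le2E_N/\lambda_N\le8C/(N+1)$. The last claim follows from \eqref{eq:above} with $M^2=\mu N\ed$.
\end{proof}

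\section{Lower bounds for strongly convex functions without the Lipschitz condition}\label{sec:lower}

Throughout this section the setup is Euclidean. The modulus $\omega$ and the parameters $\mu>0$, $\kappa\ge1$ and $N\ge1$ are arbitrary. The first theorem shows that Algorithm~\ref{alg:md} is optimal in high dimension.

\begin{theorem}\label{th:free}
Let $m=\lceil20\kappa N^2\rceil$ and $n\ge4000Nm\ln m$. There is a polytope $Q\subset\mathbb{R}^n$ of asymmetry at most $\kappa$ with the following property. For every randomized $N$-query method there is an instance $f\in\mathcal F(Q)$ on which, with probability at least $1/2$,
\[
 f(x_{N+1})-f(x_*)\ge\frac{\min\{W,\es\}}{3000}.
\]
\end{theorem}

The second shows that in lower dimensions the better of the two algorithms is optimal within one logarithm.

\begin{theorem}\label{th:dim}
Let $n\ge2\cdot10^6N$. There is a polytope $Q\subset\mathbb{R}^n$ of asymmetry at most $\kappa$ with the following property. For every deterministic $N$-query method there is an instance $f\in\mathcal F(Q)$ on which
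\[
 f(x_{N+1})-f(x_*)\ge\frac1{3000}\min\Big\{W,\ \es,\ \frac{\ed}{8000\ln(n/N)}\Big\}.
\]
If also $n\le N^2$, the same bound holds for randomized methods with probability at least $1/2$.
\end{theorem}

Both theorems come from one construction. Put $s=16N$, and let $m\ge20$ be any integer. A \emph{word} is a pair $w=(a,B)$, where $a\in[m]^s$ and $B$ is an $s$-element subset of $[sm]$. There are at most $m^s(em)^s\le m^{3s}$ words.

We first attach a unit vector to each position of each word. Two distinct words must receive well-separated vectors on half of the positions where their strings $a$ agree, however few such positions there are.

\begin{lemma}\label{lem:tags}
Let $h=\lceil208\ln m\rceil$. There are unit vectors $v_l(w)\in\mathbb{R}^h$, $l\in[s]$, with the following property. If $w=(a,B)$ and $w'=(a',B')$ are distinct and $I=\{l:a_l=a'_l\}$, then $\langle v_l(w),v_l(w')\rangle>1/2$ for at most $|I|/2$ positions $l$.
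\end{lemma}

\begin{proof}
For each $l\in[s]$, choose a list $\Gamma(l)$ of ten independent uniform elements of $[s]$. Write $\Gamma(U)$ for the union of the lists over $l\in U$. For $1\le u\le s/4$, the probability that some $U$ of size $u$ has $|\Gamma(U)|\le2u$ is at most
\[
 \binom su\binom s{2u}\Big(\frac{2u}s\Big)^{10u}\le\Big(2e^3\Big(\frac{2u}s\Big)^7\Big)^u\le3^{-u}.
\]
These bounds sum to less than $1$. So we can fix lists such that $|\Gamma(U)|\ge2|U|$ whenever $|U|\le s/4$.

Next, a string in $[m^{16}]^s$ agrees in at least $s/4$ positions with at most $2^sm^{12s}$ strings. A greedy choice gives at least $m^{4s}2^{-s}\ge m^{3s}$ strings, any two of which agree in fewer than $s/4$ positions. Assign a different one, $\chi(w)$, to each word. The \emph{tag} of $w$ at position $l$ is
\[
 \big(\chi_l(w),\ (a_j)_{j\in\Gamma(l)}\big).
\]
Let $U$ be the set of positions where two distinct words have equal tags. The first component gives $|U|\le s/4$, and the second gives $\Gamma(U)\subset I$. Hence $|U|\le|I|/2$.

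There are at most $m^{26}$ tags. By Hoeffding's inequality, a vector in $\{\pm h^{-1/2}\}^h$ has inner product above $1/2$ with at most a fraction $e^{-h/8}$ of this cube. A greedy choice gives at least $e^{h/8}\ge m^{26}$ unit vectors with pairwise inner products at most $1/2$. Assign a different one to each tag, and let $v_l(w)$ be the vector of the tag of $w$ at $l$.
\end{proof}

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb{R}^m$. In $\mathbb{R}^{sm}\times\mathbb{R}^{sm}\times\mathbb{R}^{smh}$, define
\begin{align*}
 z(w)&=s^{-1/2}\big(\mathbf 1_B;\ (\mathbf e_{a_l})_{l\in[s]};\ (\mathbf e_{a_l}\otimes v_l(w))_{l\in[s]}\big),\\
 \xi(w)&=s^{-1/2}\big(0;\ (-3\mathbf e_{a_l})_{l\in[s]};\ (4\mathbf e_{a_l}\otimes v_l(w))_{l\in[s]}\big).
\end{align*}
Then $\|z(w)\|_2=\sqrt3$ and $\|\xi(w)\|_2=5$. Let $K$ be the convex hull of all the points $z(w)$.

Let $q_i$, $i\in[sm]$, be $\sqrt s$ times the coordinates of the first block. Let $p_{l,j}$, $l\in[s]$, $j\in[m]$, be $\sqrt s$ times the coordinates of the second block. On $K$ these linear forms take values in $[0,1]$ and satisfy $\sum_iq_i=s$ and $\sum_jp_{l,j}=1$. Put
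\[
 A_w(z)=\langle\xi(w),z\rangle,\qquad P_a(z)=\frac1s\sum_{l=1}^sp_{l,a_l}(z).
\]

\begin{lemma}\label{lem:forms}
For every word $w=(a,B)$ we have $A_w(z(w))=1$, and
\begin{equation}\label{eq:forms}
 -7P_a(z)\le A_w(z)\le q_i(z)\qquad\forall z\in K,\ i\in B.
\end{equation}
In particular, $-7\le A_w\le1$ and $0\le q_i-A_w\le8$ on $K$ for $i\in B$.
\end{lemma}

\begin{proof}
By linearity it suffices to consider $z=z(w')$. With $I=\{l:a_l=a'_l\}$,
\[
 A_w(z(w'))=\frac1s\sum_{l\in I}\big(4\langle v_l(w),v_l(w')\rangle-3\big),\qquad P_a(z(w'))=\frac{|I|}s .
\]
Each summand lies in $[-7,1]$, which gives the left inequality. If $w'=w$, then $A_w=q_i=1$. If $w'\ne w$, at least half of the summands are at most $-1$ by Lemma~\ref{lem:tags}, so $A_w\le0\le q_i$.
\end{proof}

We now define the instances. Suppose that $\varepsilon$ and $\theta$ satisfy \eqref{eq:star} and
\begin{equation}\label{eq:adm}
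 0<\varepsilon\le W,\qquad\theta\ge\max\Big\{\frac{\varepsilon}{\kappa W},\ \frac1m\Big\}.
\end{equation}
Let $M$ and $\delta$ be given by \eqref{eq:Md}, and put
\[
 \beta=\frac\varepsilon W\le\kappa\theta,\qquad R=\frac1{60}\sqrt{\frac\varepsilon\mu}\le\frac\rho{60}.
\]
The feasible set is
\[
 Q=\conv\Big(\big(\{0\}\times RK\big)\cup\big(\{\rho/8\}\times(-R/\kappa)K\big)\Big).
\]
Its ambient dimension is $1+sm(h+2)\le4000Nm\ln m$. In a larger space we pad with zero coordinates.

Take $c=\big(\frac{\kappa\rho}{8(\kappa+1)},0\big)$ and $K'=(\{0\}\times RK)-c$. Then $Q-c=\conv(K'\cup(-K'/\kappa))$. This set contains $0$, and hence also $K'/\kappa^2$. So it is mapped into itself by $-1/\kappa$, and $Q$ has asymmetry at most $\kappa$.

Every $x\in Q$ has the form
\begin{equation}\label{eq:rep}
 x=\Big(\frac{\rho\sigma}8,\ Ru\Big),\qquad u=(1-\sigma)z-\frac\sigma\kappa z',\qquad\sigma\in[0,1],\quad z,z'\in K.
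\end{equation}
Here $\sigma$ and $u$ are linear functions of $x$. We fix a measurable choice of $z$ and $z'$. For a word $w=(a,B)$, let
\[
 F_1=\frac\sigma\beta,\qquad F_2=1-A_w(u),\qquad F_3=1+32\theta-\min_{i\in B}q_i(u),
\]
and
\[
 f_w(x)=3\mu R^2\max\{F_1,F_2,F_3\}+\frac\mu2\|x\|_2^2 .
\]
The piece $F_3$ is steep and reveals little about $w$. Near the face $\sigma=0$ it never exceeds $F_2$ by much. The piece $F_1$ takes over where this ceases to be true.

\begin{lemma}\label{lem:class}
For every word $w$, the function $f_w$ belongs to $\mathcal F(Q)$.
\end{lemma}

\begin{proof}
Each $F_j$ is convex, so $f_w$ is $\mu$-strongly convex. We claim that on $Q$
\begin{equation}\label{eq:close}
 F_3\le\max\{F_1,F_2\}+48\theta .
\end{equation}
By \eqref{eq:rep}, $q_i(u)\ge-1$, so $F_3\le2+32\theta$. This proves \eqref{eq:close} when $\sigma\ge2\beta$. When $\sigma<2\beta$, Lemma~\ref{lem:forms} gives $q_i(u)-A_w(u)\ge-8\sigma/\kappa\ge-16\theta$ for all $i\in B$. Then $F_3\le F_2+48\theta$.

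We have $3\mu R^2=\varepsilon/1200$. As functions of $x$, the pieces $3\mu R^2F_j$ for $j=1,2,3$ have Lipschitz constants at most
\[
 \frac{\mu\rho}{150},\qquad15\mu R\le\frac{\mu\rho}4,\qquad3\mu R\sqrt s=\frac M5 .
\]
On $Q$ we have $\|x\|_2\le\rho/8+\sqrt3R\le\rho/4$, so the quadratic term is $(\mu\rho/4)$-Lipschitz. Thus $f_w$ is $(\mu\rho/2+M/5)$-Lipschitz.

Deleting $F_3$ from $f_w$ leaves a $(\mu\rho/2)$-Lipschitz function. By \eqref{eq:close}, this lowers the values by at most $48\theta\varepsilon/1200=\delta/25$. Hence, for $x,y\in Q$ and $t=\|x-y\|_2\le\rho$,
\[
 |f_w(x)-f_w(y)|\le\frac{\mu\rho t}2+\min\Big\{\frac{Mt}5,\frac\delta{25}\Big\}.
\]
The first term is at most $\omega(t)/2$ because $\omega(t)/t\ge\omega(\rho)/\rho=\mu\rho$. The second is at most $\omega(t)/2$ by \eqref{eq:below}.
\end{proof}

\begin{lemma}\label{lem:hidden}
Suppose that a point $x$, written as in \eqref{eq:rep}, satisfies
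\begin{equation}\label{eq:blind}
 \min_{i\in B}q_i(u)\le\frac2m\qquad\text{and}\qquad P_a(z)\le3\theta .
\end{equation}
Then $F_2<\max\{F_1,F_3\}$ at $x$, and $f_w(x)-\min_Qf_w\ge\varepsilon/3000$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:forms},
\[
 F_2\le1+7(1-\sigma)P_a(z)+\sigma/\kappa\le8 .
\]
If $\sigma>8\beta$, then $F_2<F_1$. If $\sigma\le8\beta$, then $F_2\le1+29\theta$, whereas $F_3\ge1+32\theta-2/m\ge1+30\theta$.

Since $m\ge20$, we have $f_w(x)\ge3\mu R^2\big(\frac9{10}+32\theta\big)$. At the feasible point $(0,Rz(w))$ we have $F_1=F_2=0$ and $F_3=32\theta$. The value of $f_w$ there is $3\mu R^2\big(\frac12+32\theta\big)$. The difference is at least $\frac65\mu R^2=\varepsilon/3000$.
\end{proof}

The oracle is defined as follows. Given $x$, order the indices in $[sm]$ by increasing $q_i(u)$, breaking ties by the index. Let $i_B(x)$ be the first member of $B$ in this order. The oracle selects the first maximal piece in the list $F_1,F_3,F_2$, using the index $i_B(x)$ in $F_3$. It returns $f_w(x)$ and the gradient of the corresponding quadratic function, which is a subgradient of $f_w$.

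The \emph{reduced oracle} is defined in the same way with $F_2$ deleted. Its answer depends only on $x$ and $i_B(x)$, and in particular not on $a$. Run a given method against the reduced oracle. Let $x_1,\dots,x_{N+1}$ be its queries and output, and let $u_k,z_k$ correspond to $x_k$ as in \eqref{eq:rep}. The next two lemmas provide the two conditions in \eqref{eq:blind}.

\begin{lemma}\label{lem:mask}
If $B$ is a uniformly random $s$-element subset of $[sm]$, then with probability at least $3/4$ we have $\min_{i\in B}q_i(u_k)\le2/m$ for all $k\le N+1$.
\end{lemma}

\begin{proof}
Fix the random seed of the method. For $k=1,\dots,N+1$, find $i_B(x_k)$ by testing indices for membership in $B$ in the prescribed order, stopping at the first member. Results of earlier tests are remembered. Let $T$ be the number of distinct indices tested. Afterwards, test the remaining indices in any order.

Given the past, the unknown part of $B$ is uniformly distributed among the untested indices. So the outcomes, listed in order of first testing, form a uniformly random binary string of length $sm$ with $s$ ones. Each of the $N+1$ scans finds at most one new member of $B$, and stops if it does. Hence $T$ is at most the position of the $(N+1)$-st one, and
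\[
 \mathbb E\,T\le(N+1)\frac{sm+1}{s+1}\le(N+1)m\le\frac{sm}8 .
\]
Thus $T\le sm/2$ with probability at least $3/4$. In that case each $i_B(x_k)$ is among the first $sm/2$ indices of its order.

Finally, $q_i(u_k)\le q_i(z_k)$, and the numbers $q_i(z_k)$ are non-negative with sum $s$. So at least $sm/2$ indices satisfy $q_i(u_k)\le2/m$.
\end{proof}

\begin{lemma}\label{lem:round}
For any $z_1,\dots,z_{N+1}\in K$ there is $a\in[m]^s$ such that $P_a(z_k)\le3/m$ for all $k$.
\end{lemma}

\begin{proof}
We follow the rounding method of \cite{BF}. Put $b=2(N+1)/m$ and
\[
 D_l=\Big\{j\in[m]:\sum_kp_{l,j}(z_k)\le b\Big\}.
\]
By Markov's inequality, $|D_l|\ge m/2$. Start with $y_{l,j}=1/|D_l|$ for $j\in D_l$ and $y_{l,j}=0$ otherwise. The loads $L_k=\sum_{l,j}y_{l,j}p_{l,j}(z_k)$ are then at most $2s/m$.

Let $S$ be the set of pairs $(l,j)$ with $0<y_{l,j}<1$, and suppose that it is non-empty. Call $k$ \emph{active} if $\sum_{(l,j)\in S}p_{l,j}(z_k)>2b$. By the definition of $D_l$, fewer than $|S|/2$ indices $k$ are active. At most $|S|/2$ positions $l$ occur in $S$, because $\sum_jy_{l,j}=1$.

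Hence some non-zero direction supported on $S$ preserves all the sums $\sum_jy_{l,j}$ and all active loads. Move along it until another variable reaches $0$ or $1$, and repeat. At the end, $y$ is the indicator of a string $a$.

A load does not change while it is active, and afterwards it changes by at most $2b$ in total. Therefore
\[
 sP_a(z_k)\le\frac{2s}m+\frac{4(N+1)}m\le\frac{3s}m.\qedhere
\]
\end{proof}

Suppose that all the points $x_1,\dots,x_{N+1}$ of the reduced run satisfy \eqref{eq:blind} for $w=(a,B)$. By Lemma~\ref{lem:hidden}, the true and reduced oracles agree at these points. By induction on $k$, the method has the same run on $f_w$, and so its error is at least $\varepsilon/3000$. It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{th:free}]
Take $\varepsilon=\min\{W,\es\}$ and $\theta=\varepsilon/(\kappa W)$, so that \eqref{eq:star} holds. Since $\omega(t)\ge\mu\rho t$ for $t\le\rho$, inequality \eqref{eq:star} also holds for the pair $(W/N,\,1/(\kappa N))$. Hence $\es\ge W/N$. It follows that $\theta\ge1/(\kappa N)\ge20N/m$, and \eqref{eq:adm} holds.

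Choose $a$ and $B$ uniformly and independently. The reduced run is independent of $a$, and $\mathbb E_aP_a(z)=1/m$ for every $z\in K$. By Markov's inequality, the probability that $P_a(z_k)>3\theta$ for some $k$ is at most $(N+1)/(3m\theta)\le1/30$. By Lemma~\ref{lem:mask}, all points of the run satisfy \eqref{eq:blind} with probability at least $1/2$ over $w$ and the seed. By averaging, the same is true for some fixed $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
Let $L=n/N$ and $m=\lfloor L/(4000\ln L)\rfloor$. Then $m\ge20$, $4000Nm\ln m\le n$, and $m/L\ge1/(8000\ln L)$. Take
\[
 \varepsilon=\min\Big\{W,\ \es,\ \frac mL\ed\Big\},\qquad\theta=\max\Big\{\frac\varepsilon{\kappa W},\ \frac1m\Big\}.
\]
Then \eqref{eq:adm} holds. If $\theta=\varepsilon/(\kappa W)$, then \eqref{eq:star} follows from $\varepsilon\le\es$. If $\theta=1/m$, it suffices to check \eqref{eq:star} at $\varepsilon'=m\ed/L\ge\varepsilon$. Since $m\le L$,
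\[
 \omega\Big(\frac1m\sqrt{\frac{\varepsilon'}{\mu N}}\Big)\ge\omega\Big(\frac1L\sqrt{\frac{\ed}{\mu N}}\Big)=\frac{\ed}L=\frac{\varepsilon'}m .
\]

For a deterministic method, first choose $B$ by Lemma~\ref{lem:mask}. This fixes the reduced run. Then choose $a$ by Lemma~\ref{lem:round}. All points of the run satisfy \eqref{eq:blind}.

Now let $n\le N^2$, and let the method be randomized. Choose $a$ and $B$ uniformly and independently. Since $L\le N$, we have $m\le N/(4000\ln N)$, so $s/m\ge\ln(8N)$. Given the reduced run, $sP_a(z_k)$ is a sum of independent variables in $[0,1]$ with total mean $s/m$. The Chernoff bound gives
\[
 \Pr\big(P_a(z_k)>3/m\big)\le(e^2/27)^{s/m}\le e^{-s/m}\le\frac1{8N}.
\]
A union bound over $k$, Lemma~\ref{lem:mask} and averaging over $w$ finish the proof.
\end{proof}

\begin{remark}
For fixed $\kappa$ and $\omega$ we have $\es\to0$ as $N\to\infty$, because the left side of \eqref{eq:star} tends to zero for each fixed $\varepsilon$. So bounded asymmetry always gives a dimension-free rate.

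Now let $\omega$ be non-Lipschitz. If $\es\le W$, then $\mu N\es=(\omega(t)/t)^2$ for some $t\le\rho/(\kappa\sqrt N)$. Hence $N\es\to\infty$, and a dimension-free rate $\mathcal{O}(1/N)$ is impossible even on symmetric sets. For fixed $N$, the same identity shows that $\es>W$ once $\kappa$ is large. Thus, over all compact convex sets, no method improves \eqref{eq:trivial} by more than a constant factor. In particular, \eqref{eq:AS} yields an a priori rate uniform over all such sets only when $\omega(t)/t$ is bounded.
\end{remark}

\section{Lipschitz-free rates with inexact information}\label{sec:inexact}

As in \cite{AS}, suppose that the method receives a vector $\widetilde\nabla f(x)$ in place of a subgradient. The inexactness is \emph{absolute} if $\|\widetilde\nabla f(x)-\nabla f(x)\|_*\le\Delta$. It is \emph{relative} if this norm is at most $\alpha\|\nabla f(x)\|_*$. In this section the method receives no function values.

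\begin{theorem}\label{th:inexact}
\leavevmode
\begin{enumerate}
\item Let $Q$ have asymmetry at most $\kappa$, and let $f\in\mathcal F(Q)$. Under absolute inexactness, Algorithm~\ref{alg:md} with $\gamma_k=\frac4{\mu(k+1)}$ and $\sigma=\min\{1,\es/W\}$ gives
\[
 f(\widehat x)-f(x_*)\le12\min\{W,\es\}+\frac{5\Delta^2}\mu .
\]
\item Let $\omega$ be non-Lipschitz and $\alpha>0$. In the Euclidean plane there is a rectangle $Q$ such that, under relative inexactness, every randomized method has expected error at least $W/72$ on some instance in $\mathcal F(Q)$, whatever the number of queries.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:trivial} we may assume that $\es<W$. Take $M$, $\delta$ and $y$ as in the proof of Theorem~\ref{th:md}. For $g_k=\widetilde\nabla f(x_k)$, inequality \eqref{eq:reflect} holds with $M+\Delta$ in place of $M$. As in \cite{AS}, the bound $\Delta\|x_k-y\|\le\Delta^2/\mu+\frac\mu2V_\psi(y,x_k)$ and \eqref{eq:rsc} give
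\[
 f(x_k)-f(y)\le\langle g_k,x_k-y\rangle-\frac\mu2V_\psi(y,x_k)+\frac{\Delta^2}\mu .
\]
The proof of Theorem~\ref{th:md}, with $\mu/2$ in place of $\mu$, now bounds the error by
\[
 \frac{4(M+\Delta)^2}{\mu(N+1)}+\frac{\Delta^2}\mu+4\es\le12\es+\frac{5\Delta^2}\mu .
\]

(2) Let $R=\rho/6$. Choose $b\in(0,R]$ so small that $G=\omega(b)/(2b)$ satisfies $\alpha G\ge\mu\rho/2$. On $Q=[-R,R]\times[0,b]$, consider
\[
 f_\pm(x,y)=\frac\mu2\big((x\mp R)^2+y^2\big)+Gy .
\]
The gradient of the quadratic part has norm at most $\sqrt5\,\mu R\le\mu\rho/2$, and the diameter of $Q$ is at most $\rho$. So over a distance $t$ each function changes by at most $\mu\rho t/2+G\min\{t,b\}\le\omega(t)$. Hence $f_\pm\in\mathcal F(Q)$.

Since $\|\nabla f_\pm\|_2\ge G$, the constant vector $(0,G)$ is an admissible answer for both functions at every point. The output then has the same distribution on both. Both minima equal zero, while $\frac12(f_++f_-)\ge\mu R^2/2=W/72$ on $Q$.
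\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Let $\omega(t)=Ht^\nu$ with $0<\nu\le1$. Then $\omega(t)=W(t/\rho)^\nu$ with $W=(H^2/\mu^\nu)^{1/(2-\nu)}$. Solving \eqref{eq:star} with equality gives
\[
 \es=W\Big(\frac{\kappa^{2(1-\nu)}}{N^\nu}\Big)^{\frac1{4-3\nu}},\qquad\ed=\frac WN\,n^{\frac{2(1-\nu)}{2-\nu}} .
\]
For $\nu=1$, both equal the classical value $H^2/(\mu N)$.

Now take $\nu=1/2$, the exponent of $-\sqrt x$, and centrally symmetric sets. For $n\ge2\cdot10^6N$, the deterministic minimax error is $W\min\{N^{-1/5},\,n^{2/3}/N\}$ within a factor $\mathcal{O}(\ln(n/N))$. The slow rate $N^{-1/5}$ therefore persists for about $n^{5/6}$ queries.
\end{example}

\begin{example}
Let $\omega(t)=\mu\rho\,t\ln(e\rho/t)$ for $t\le\rho$, and $\omega(t)=\mu\rho^2$ for $t\ge\rho$. This is the type of modulus that $x\ln x$ has. If $y=\es/W\le1$, then
\[
 \sqrt{Ny}=\ln\big(e\kappa\sqrt N\,y^{-3/2}\big).
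\]
Since $y\ge1/N$, the right side lies between $\ln(e\kappa\sqrt N)$ and $\ln(e\kappa N^2)$. If $y>1$, then \eqref{eq:star} at $\varepsilon=W$ gives $\ln(e\kappa\sqrt N)\ge\sqrt N$. So the dimension-free minimax error is of order
\[
 W\min\Big\{1,\ \frac{\ln^2(e\kappa N)}N\Big\}.
\]
\end{example}

\section{Conclusions}

For every concave modulus of continuity, mirror descent on a contracted set attains the optimal dimension-free error $\min\{W,\es\}$ over sets of asymmetry at most $\kappa$, up to an absolute constant. This error is $\mathcal{O}(1/N)$ only in the Lipschitz case. For other moduli it deteriorates with $\kappa$ until it reaches the trivial level $W$.

Two questions remain open in a prescribed dimension. The first is whether the factor $\ln(n/N)$ between Theorems~\ref{th:barrier} and~\ref{th:dim} can be removed. The second is whether randomization can help when $n$ exceeds $N^2$ but is below the threshold of Theorem~\ref{th:free}.

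\begin{thebibliography}{99}

\bibitem{AS}
M.~S.~Alkousa, F.~S.~Stonyakin: Lipschitz-free mirror descent methods for relatively strongly convex functions with/without absolute and relative inexactness. arXiv:2603.00014 (2026).

\bibitem{ABNNR}
N.~Alon, J.~Bruck, J.~Naor, M.~Naor, R.~M.~Roth: Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. IEEE Trans. Inform. Theory 38(2), 509--516 (1992).

\bibitem{BT}
A.~Beck, M.~Teboulle: Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper. Res. Lett. 31(3), 167--175 (2003).

\bibitem{BF}
J.~Beck, T.~Fiala: ``Integer-making'' theorems. Discrete Appl. Math. 3(1), 1--8 (1981).

\bibitem{BelloniFreund}
A.~Belloni, R.~M.~Freund: On the symmetry function of a convex set. Math. Program. 111, 57--93 (2008).

\bibitem{FKM}
A.~D.~Flaxman, A.~T.~Kalai, H.~B.~McMahan: Online convex optimization in the bandit setting: gradient descent without a gradient. Proc. SODA, 385--394 (2005).

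\bibitem{Grimmer}
B.~Grimmer: Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. arXiv:1712.04104 (2017).

\bibitem{HR}
H.~Huang, M.~Rudelson: Hardness of approximation of centered convex bodies by polytopes. Preprint (2026).

\bibitem{LSB}
S.~Lacoste-Julien, M.~Schmidt, F.~Bach: A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002 (2012).

\bibitem{LeeYue}
Y.~T.~Lee, M.-C.~Yue: Universal barrier is $n$-self-concordant. Math. Oper. Res. 46(3), 1129--1148 (2021).

\bibitem{Lu}
H.~Lu: ``Relative-continuity'' for non-Lipschitz non-smooth convex optimization using stochastic (or deterministic) mirror descent. arXiv:1710.04718 (2017).

\bibitem{NY}
A.~Nemirovsky, D.~Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).

\bibitem{NesterovBarrier}
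Yu.~Nesterov: Barrier subgradient method. Math. Program. 127, 31--56 (2011).

\bibitem{NesterovUniversal}
Yu.~Nesterov: Universal gradient methods for convex optimization problems. Math. Program. 152, 381--404 (2015).

\bibitem{NesterovBook}
Yu.~Nesterov: Lectures on Convex Optimization. Springer (2018).

\bibitem{Renegar}
J.~Renegar: ``Efficient'' subgradient methods for general convex optimization. SIAM J. Optim. 26(4), 2649--2676 (2016).

\bibitem{XZZ}
Y.~Xia, Y.~Zhang, Z.~Zhu: Lipschitz-free projected subgradient method with time-varying step-size. arXiv:2410.22336 (2024).

\bibitem{YA}
B.~Yuan, M.~S.~Alkousa: Lipschitz-free mirror descent methods for non-smooth optimization problems. arXiv:2506.01681 (2025).

\bibitem{ZZX}
Z.~Zhu, Y.~Zhang, Y.~Xia: Subgradient gliding method for nonsmooth convex optimization. arXiv:2602.14139 (2026).

\end{thebibliography}
\end{document}
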